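# ONE GRAM-MATRIX BOUND SUFFICES FOR FINITE-SAMPLE DECISION RECOVERY IN EEG TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact knowledge of how neural components change across domains need not determine the best target classifier for electroencephalography (EEG). Anonymous (2027) establish this barrier and then prove that, in a Gaussian subclass, a spectral learner overcomes it with a fast excess-risk rate. This note gives a simpler proof of that guarantee for the same learner, under the same assumptions, and with the same rate. One Gram-matrix bound controls every empirical moment. One matrix–vector product recovers the class contrast together with its sign. One scalar inequality then handles both the tilt and the offset of the decision boundary. The argument tracks a single error parameter, gives explicit constants, and proves the concentration inequality it uses. Short proofs of the non-identifiability result and the lower bound are also included.

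## 1 INTRODUCTION

A finite-sample guarantee for unsupervised domain adaptation must connect errors in estimated moments to errors in target decisions. The learner of Anonymous (2027), hereafter *the source paper*, estimates four moments, extracts an eigenvector, orients it, and inverts a covariance matrix. The original analysis treats these operations separately. It intersects seven concentration events and passes eight error bounds through an intermediate stability theorem. This leads to the question studied here: *how many of these separate estimates does the guarantee need?*

Three estimates suffice. The moments are all inner products or least-squares minima in one space of affine functions, so one event per sample controls them. The oriented eigenvector is a rank-one matrix applied to a reference vector, so direction and sign can be handled together. A tilted decision boundary acts as a random threshold on the optimal score, so tilt and offset can also be handled together.

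The main object of this note is Theorem 2 of the source paper, whose proof is the longest there. Section 3 first records the two negative results, so that both theorems of its main text are covered. Section 4 states Theorem 2 and compares the two proofs. Proposition 1 and Theorems 1–2 keep their original numbers. Appendix A contains complete proofs and uses no result of the source paper.

## 2 RELATED WORK

The model, the learner, and the three results are due to Anonymous (2027). Their Appendices A.6 and A.9.1 contain the only earlier proof of Theorem 2 known to me. For isotropic Gaussian mixtures, spectral rules were analyzed by Azizyan et al. (2013) and Li et al. (2017). Țifrea et al. (2023) analyze a spectral rule whose sign is chosen from labeled data. These isotropic results do not involve a transported covariance estimate.

The tools used below are established ones. That a subspace embedding preserves least-squares minima is a basic principle of sketching (Sarlós, 2006; Woodruff, 2014). Lemma A.1 is an instance of the net argument for sub-Gaussian Gram matrices (Vershynin, 2012). The bound of twice the noise norm for a truncated eigendecomposition is standard in matrix denoising (Chen et al., 2021).

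Quadratic excess-risk bounds for Gaussian linear rules appear in Girard (2009, Theorem 5.1). Azizyan et al. (2013) integrate over the coordinate orthogonal to the class contrast to bound clustering loss. Lemma A.2 combines that device with the symmetry argument that the source paper uses for its centering error. The contribution of this note is the arrangement of these ideas into a shorter proof.

## 3 NON-IDENTIFIABILITY AND THE EXCESS-RISK LOWER BOUND

**Problem setup.** A model $W$ specifies the joint law of latent components $J_1,J_2$ and a label $Y$ in a finite set. The source and target observations are

$$X^{(\mathcal S)}=G^{(\mathcal S)}(J_1+J_2),\qquad X^{(\mathcal T)}=L_1J_1+L_2J_2,\qquad L_k=G^{(\mathcal T)}T_k .$$

The linear maps are fixed across models and do not depend on the label. Two models are *Oracle-compatible* if they also share the source joint law, the target observation marginal, and the class prior.

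**Proposition 1 (Non-identifiability).** *For suitable fixed maps, there are two Oracle-compatible binary models whose target Bayes rules are almost everywhere unique and almost everywhere opposite.*

**Decision conflict.** Let $\ell_W(f)$ be the target error probability of a measurable classifier $f$ minus the Bayes error. Put $C_{\rm conf}=\inf_f[\ell_W(f)+\ell_{W'}(f)]$. A protocol reveals data with law $Q_V$ under model $V$. A possibly randomized learner $\mathsf A$ turns these data into a classifier $\widehat f_{\mathsf A}$. Write $\mathrm{TV}(Q,Q')=\sup_E|Q(E)-Q'(E)|$.

**Theorem 1 (Lower bound).** *Every Oracle-compatible pair and every protocol satisfy*

$$\inf_{\mathsf A}\max_{V\in\{W,W'\}}\mathbb E_{V,\mathsf A}\,\ell_V(\widehat f_{\mathsf A})\ \ge\ \tfrac12\,C_{\rm conf}\,\big[1-\mathrm{TV}(Q_W,Q_{W'})\big].$$

Both results already had short proofs, and no new idea is claimed for them. Appendix A.2 uses the original witness with different coefficients. Appendix A.3 uses the classical reduction to testing (Le Cam, 1973; Tsybakov, 2009), in a form that needs neither densities nor a common submeasure.

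## 4 THE FINITE-SAMPLE GUARANTEE

### 4.1 Model, Learner, and Statement

**Feature model.** In each domain $e\in\{\mathcal S,\mathcal T\}$, a fixed event-related potential (ERP) feature $U\in\mathbb R^d$ has the law

$$U=\mu_e+\tfrac12Y\delta_e+\Sigma_e^{1/2}\xi, \tag{1}$$

where $Y$ is uniform on $\{-1,+1\}$ and independent of $\xi\sim\mathcal N(0,I_d)$. The excess risk $\ell^{\rm ERP}_W$ is measured on a fresh target trial, relative to the best measurable function of $U$.

The model has a reference vector $b_\star$. The learner is given matrices $A_{\rm sig}$ and $A_{\rm bg}$, whose prediction errors are

$$\varepsilon_{\rm sig}=\|A_{\rm sig}\delta_{\mathcal S}-b_\star\|,\qquad 
\rho_{\rm bg}=\big\|\Sigma_{\mathcal T}^{-1/2}(\Sigma_{\mathcal T}-A_{\rm bg}\Sigma_{\mathcal S}A_{\rm bg}^\top)\Sigma_{\mathcal T}^{-1/2}\big\|.$$

Norms are Euclidean for vectors and operator norms for matrices.

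**Assumption (Uniform bounds; Assumption 2 of the source paper).** *For fixed positive constants $\lambda_\pm,\Delta_0,\Delta_+,b_0,L_{\rm sig}$ and $\kappa_0\in(0,1]$,*

$$\lambda_-I\preceq\Sigma_e\preceq\lambda_+I\quad(e=\mathcal S,\mathcal T),\qquad \Delta_0\le\|\delta_{\mathcal T}\|\le\Delta_+,$$

$$\|b_\star\|\ge b_0,\qquad \|A_{\rm sig}\|\le L_{\rm sig},\qquad b_\star^\top\delta_{\mathcal T}\ge\kappa_0\|b_\star\|\|\delta_{\mathcal T}\|.$$

**Learning rule.** The data are $n$ i.i.d. labeled source trials and $N$ i.i.d. unlabeled target trials. The source sample gives class counts $n_y$, class means $\overline U_y$, and the pooled within-class covariance $\widehat\Sigma_{\mathcal S}$ with divisor $n-2$. The target sample gives the mean $\widehat\mu$ and the covariance $\widehat K$ with divisor $N$. Define

$$\widehat b=A_{\rm sig}(\overline U_{+1}-\overline U_{-1}),\qquad \widehat\Sigma=A_{\rm bg}\widehat\Sigma_{\mathcal S}A_{\rm bg}^\top,\qquad \widehat M=\widehat K-\widehat\Sigma .$$

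Let $\widehat\lambda$ be the largest eigenvalue of $\widehat M$, with spectral projector $\widehat P$. The output is

$$\widehat f(U)=\operatorname{sign}\big[\widehat v^\top\widehat\Sigma^{-1}(U-\widehat\mu)\big],\qquad \widehat v=\widehat P\widehat b/\|\widehat P\widehat b\|. \tag{2}$$

The learner falls back to the constant $+1$ unless both $n_y\ge2$, $\widehat\Sigma\succ0$, $\widehat\lambda$ is positive and simple, and $\widehat P\widehat b\ne0$.

**Theorem 2 (Finite-sample excess risk).** *There are positive constants $\varepsilon_\star,\rho_\star,C_0,C_1$, depending only on the constants in the Assumption, with the following property. Let $\alpha\in(0,1)$ and $D=d+\log(16/\alpha)$. If a model satisfies the Assumption, $\varepsilon_{\rm sig}\le\varepsilon_\star$, and $\rho_{\rm bg}\le\rho_\star$, and if $n,N\ge C_0D$, then with probability at least $1-\alpha$,*

$$\ell_W^{\rm ERP}(\widehat f)\le C_1\Big[\frac Dn+\frac DN+\rho_{\rm bg}^2\Big].$$

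### 4.2 Proof Mechanism and Comparison

Write $m=\delta_{\mathcal T}/2$, and let $\theta$ be of order $\rho_{\rm bg}+\sqrt{D/n}+\sqrt{D/N}$. With high probability, the empirical Gram matrix of $(1,Y,\xi)$ is within $\theta$ of the identity in each sample. All moment errors are then $O(\theta)$, and $\widehat\lambda\widehat P=mm^\top+O(\theta)$. Multiplying by $\widehat b$ gives

$$\widehat\lambda\,\widehat P\widehat b=(m^\top\widehat b)\,m+O(\theta\|\widehat b\|).$$

The alignment condition makes $m^\top\widehat b$ positive and comparable to $\|\widehat b\|$, so this relation gives both direction and sign. The learned rule therefore compares the optimal score with an independent random threshold of size $O(\theta)$. The risk is a smooth even function of that threshold, so the excess is $O(\theta^2)$. Appendix A.4 makes this outline exact.

*Table 1: The two proofs of Theorem 2.*

| Task | Source paper | This note |
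|---|---|---|
| Sampling | Seven events, with different source and target arguments | One lemma, applied to each sample |
| Probability tools | Hoeffding, Laurent–Massart, Wishart reduction given the labels, a net | Markov's inequality and a net |
| Direction and sign | Eigenvector perturbation, reference normalization, sign comparison | One matrix–vector product |
| Covariance inversion | Perturbation of a whitened inverse, then renormalization | A bound on the residual $\Sigma w-m$ |
| Risk | Separate direction and center estimates | One random threshold |
| Constants | Eight error bounds, an intermediate theorem, a final reduction | One parameter $\theta$ |

## 5 DISCUSSION AND CONCLUSION

The main saving comes from treating the constant function and the label as coordinates alongside the noise. Random class counts, sample centering, pooling, and the mixture structure of the target then need no separate probability estimates.

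Theorem 2 is recovered in full. As in the original, no upper bound is needed on $\|A_{\rm bg}\|$, $\|\delta_{\mathcal S}\|$, $\|b_\star\|$, or the domain means. The numerical constants, which the theorem leaves unspecified, differ from those in the source paper's appendix and are not claimed to improve on them. That paper's intermediate Theorem A.1 is bypassed.

## AI USE DISCLOSURE

This note was written by an AI system. Its proofs have not been refereed or formally verified.

# APPENDIX A: PROOFS

## A.1 Notation and Conventions

Let $\Phi$ be the standard normal distribution function, and let $\operatorname{sign}(0)=+1$. The symbol $\widehat{\mathbb E}$ denotes a sample average. For the target domain, abbreviate

$$\mu=\mu_{\mathcal T},\qquad \Sigma=\Sigma_{\mathcal T},\qquad m=\delta_{\mathcal T}/2,\qquad K=\operatorname{Cov}(U)=\Sigma+mm^\top,$$

$$\|w\|_\Sigma^2=w^\top\Sigma w,\qquad w_\star=\Sigma^{-1}m,\qquad \gamma=\|w_\star\|_\Sigma .$$

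The only matrix perturbation result used is Weyl's inequality: the $j$-th largest eigenvalues of symmetric matrices $M,M'$ differ by at most $\|M-M'\|$.

## A.2 Proof of Proposition 1

*Proof.* Work on $\mathbb R$ with unit lead fields $G^{(e)}=1$, $T_1=2$, and $T_2=1$. Take $Y$ uniform on $\{\pm1\}$ and an independent $\xi\sim\mathcal N(0,1)$. For $s=\pm1$, let

$$J_1=(s-1)Y,\qquad J_2=(2-s)Y+\xi .$$

Then $X^{(\mathcal S)}=Y+\xi$ and $X^{(\mathcal T)}=sY+\xi$. Neither the source joint law nor the target marginal depends on $s$. The target log-likelihood ratio is $2sx$, so the unique Bayes decision at every $x\ne0$ is $\operatorname{sign}(sx)$. □

## A.3 Proof of Theorem 1

*Proof.* Fix a learner and write $C=C_{\rm conf}$. Given protocol data $o$, let $a(o)$ and $a'(o)$ be its excess risks under $W$ and $W'$, averaged over its randomness. Both are nonnegative, and $a+a'\ge C$. Hence $\psi=\min(a,C)$ satisfies $a\ge\psi$ and $a'\ge C-\psi$. Therefore

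$$\int a\,dQ_W+\int a'\,dQ_{W'}\ \ge\ C-\int_0^C\big[Q_{W'}(\psi>s)-Q_W(\psi>s)\big]\,ds\ \ge\ C\,\big[1-\mathrm{TV}(Q_W,Q_{W'})\big].$$

One of the two terms on the left is at least half of this. □

## A.4 Proof of Theorem 2

### A.4.1 Two Lemmas

Both lemmas are proved in A.5.

**Lemma A.1 (Gram-matrix bound).** *Take $k$ i.i.d. copies of $(Y,U)$ from (1), and let $28\sqrt{D/k}\le\theta\le1$. With probability at least $1-\alpha/2$, all real affine functions $g,h$ of $(Y,U)$ satisfy*

$$|\widehat{\mathbb E}gh-\mathbb Egh|\le\theta\sqrt{\mathbb Eg^2\;\mathbb Eh^2}. \tag{3}$$

**Lemma A.2 (Random threshold).** *If $\|w-w_\star\|_\Sigma+|z|\le t\gamma$ with $t\le1/2$, then the rule $\operatorname{sign}[w^\top(U-\mu)-z]$ has target excess risk at most $t^2/2$.*

### A.4.2 Derivation of the Bound

*Proof of Theorem 2.* Define

$$\Lambda=\lambda_++\frac{\Delta_+^2}{4},\qquad \chi=\frac{\Lambda}{\min\{\lambda_-,\Delta_0^2/4\}}\ge1,\qquad B=\frac{50\chi^{3/2}}{\kappa_0},$$

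so that $\|\Sigma\|\le\|K\|\le\Lambda$. Choose

$$\varepsilon_\star=\frac{\kappa_0b_0}{4},\qquad \rho_\star=\min\Big\{\frac1{2B},\ \frac{\kappa_0b_0}{16L_{\rm sig}\sqrt{\lambda_+}}\Big\},\qquad C_0=\Big(\frac{28}{\rho_\star}\Big)^2,\qquad C_1=392B^2 .$$

The hypotheses give

$$\theta:=\max\big\{\rho_{\rm bg},\ 28\sqrt{D/n},\ 28\sqrt{D/N}\big\}\le\rho_\star\le\frac{\kappa_0}{100\chi}.$$

By Lemma A.1, with probability at least $1-\alpha$, inequality (3) holds for the source sample and for the target sample with its unobserved labels. Work on this event.

**Step 1: Reading off the moments.** Let $q$ be any unit vector. In the target sample, taking $g=q^\top(U-\mu)$ and $h=1$ gives

$$\|\widehat\mu-\mu\|\le\theta\sqrt\Lambda. \tag{4}$$

In the source sample, let $h=(1+yY)/2$, the indicator of class $y$. Taking $g=h$ gives $n_y\ge(1-\theta)n/2\ge2n/5\ge2$. Taking $g=q^\top(U-\mu_{\mathcal S}-Y\delta_{\mathcal S}/2)$, for which $\mathbb Egh=0$, gives

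$$\frac{n_y}{n}\,\big\|\overline U_y-\mu_{\mathcal S}-y\delta_{\mathcal S}/2\big\|\le\theta\sqrt{\lambda_+/2}.$$

Each class mean thus has error at most $2\theta\sqrt{\lambda_+}$, and

$$\|\widehat b-b_\star\|\le\varepsilon_\star+4L_{\rm sig}\theta\sqrt{\lambda_+}\le\tfrac12\kappa_0\|b_\star\|. \tag{5}$$

The two covariance estimates are least-squares minima over their respective samples:

$$q^\top\widehat Kq=\min_{a\in\mathbb R}\widehat{\mathbb E}(q^\top U-a)^2,\qquad \frac{n-2}{n}\,q^\top\widehat\Sigma_{\mathcal S}q=\min_{a,c\in\mathbb R}\widehat{\mathbb E}(q^\top U-a-cY)^2 .$$

The population minima are $q^\top Kq$ and $q^\top\Sigma_{\mathcal S}q$. By (3) with $g=h$, each objective is everywhere within a factor $1\pm\theta$ of its population version, so the same holds for its minimum. In particular, $\|\widehat K-K\|\le\Lambda\theta$.

For the source estimate, $n\ge784/\theta^2$ gives $1\le n/(n-2)\le1+\theta$. Also, $\rho_{\rm bg}\le\theta$ places $A_{\rm bg}\Sigma_{\mathcal S}A_{\rm bg}^\top$ between $(1-\theta)\Sigma$ and $(1+\theta)\Sigma$. Multiplying these factors yields $(1-\theta)^2\Sigma\preceq\widehat\Sigma\preceq(1+\theta)^3\Sigma$. Since $\theta\le1/100$,

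$$\widehat\Sigma\succeq\tfrac12\lambda_-I,\qquad \|\widehat\Sigma-\Sigma\|\le4\Lambda\theta,\qquad \|\widehat M-mm^\top\|\le5\Lambda\theta. \tag{6}$$

**Step 2: Recovering direction and sign together.** We have $5\Lambda\theta\le5\chi\theta\|m\|^2\le\|m\|^2/20$. By Weyl's inequality, $\widehat\lambda\ge\|m\|^2-5\Lambda\theta$, and every other eigenvalue of $\widehat M$ has absolute value at most $5\Lambda\theta$. Thus $\widehat\lambda$ is positive and simple, and

$$\|\widehat\lambda\widehat P-mm^\top\|\le\|\widehat\lambda\widehat P-\widehat M\|+\|\widehat M-mm^\top\|\le10\chi\theta\|m\|^2 .$$

By (5) and the alignment condition, $m^\top\widehat b\ge\frac12\kappa_0\|m\|\|b_\star\|>0$ and $\|\widehat b\|\le\frac32\|b_\star\|$. The vector $x=\widehat\lambda\widehat P\widehat b/(m^\top\widehat b)$ therefore satisfies

$$\|x-m\|=\frac{\|(\widehat\lambda\widehat P-mm^\top)\widehat b\|}{m^\top\widehat b}\le\frac{30\chi\theta}{\kappa_0}\|m\|<\|m\|. \tag{7}$$

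Hence $x\ne0$. All fallback conditions are now excluded, and $x$ is a positive multiple of $\widehat v$.

**Step 3: Bounding the risk.** Put $w=\widehat\Sigma^{-1}x$ and $z=w^\top(\widehat\mu-\mu)$. Then (2) is the rule $\operatorname{sign}[w^\top(U-\mu)-z]$. By (6) and (7), $\|w\|\le4\|m\|/\lambda_-$, and so

$$\|\Sigma w-m\|=\|(\Sigma-\widehat\Sigma)w+(x-m)\|\le\frac{46\chi\theta}{\kappa_0}\|m\| .$$

Using $\|m\|\le\sqrt\Lambda\,\gamma$ and (4), we obtain

$$\|w-w_\star\|_\Sigma+|z|\ \le\ \frac{\|\Sigma w-m\|}{\sqrt{\lambda_-}}+\theta\sqrt\Lambda\,\|w\|\ \le\ \Big(\frac{46\chi^{3/2}}{\kappa_0}+4\chi\Big)\theta\gamma\ \le\ B\theta\gamma .$$

Since $B\theta\le1/2$, Lemma A.2 gives

$$\ell_W^{\rm ERP}(\widehat f)\le\tfrac12B^2\theta^2\le392B^2\Big[\frac Dn+\frac DN+\rho_{\rm bg}^2\Big].\qquad\square$$

## A.5 Auxiliary Proofs

### A.5.1 Proof of Lemma A.1

*Proof.* Every affine function of $(Y,U)$ is a linear function of $Z=(1,Y,\xi)\in\mathbb R^{d+2}$, and $\mathbb EZZ^\top=I$. It therefore suffices to show that $H=\widehat{\mathbb E}ZZ^\top-I$ has norm at most $\theta$.

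**One direction.** For a unit vector $q$, write $q^\top Z=a+bY+c\zeta$, where $a^2+b^2+c^2=1$ and $\zeta\sim\mathcal N(0,1)$. The variable $V=(q^\top Z)^2-1$ has mean zero. By Cauchy–Schwarz, $|V|\le1+\zeta^2$, so $\mathbb Ee^{|V|/4}\le\sqrt2\,e^{1/4}<2$. For $|s|\le1/4$, comparing power series gives

$$\mathbb Ee^{sV}\le1+16s^2\big(\mathbb Ee^{|V|/4}-1\big)\le e^{16s^2}.$$

Since $q^\top Hq=\widehat{\mathbb E}V$, Markov's inequality with $s=\pm\theta/64$ yields

$$\Pr\big(|q^\top Hq|>\theta/2\big)\le2e^{-k\theta^2/256}\le2e^{-3D}.$$

**All directions.** Take a maximal set of unit vectors with pairwise distances greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so the set has at most $9^{d+2}$ members. Every unit vector $p$ is within $1/4$ of some member $q$, and then

$$|p^\top Hp-q^\top Hq|=|(p-q)^\top H(p+q)|\le\|H\|/2 .$$

Thus $\|H\|\le2\max_q|q^\top Hq|$, with the maximum taken over this set. A union bound gives

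$$\Pr(\|H\|>\theta)\le2\cdot9^{d+2}e^{-3D}=162\,(9/e^3)^d(\alpha/16)^3\le\alpha/2.\qquad\square$$

### A.5.2 Proof of Lemma A.2

*Proof.* Write $w=cw_\star+w_\perp$ with $w_\perp^\top\Sigma w_\star=w_\perp^\top m=0$. Pythagoras and the hypothesis give

$$(c-1)^2\gamma^2+\|w_\perp\|_\Sigma^2+z^2\le t^2\gamma^2,$$

so $c\ge1/2$. The rule is therefore $\operatorname{sign}(S-\tau)$, where

$$S=\frac{w_\star^\top(U-\mu)}{\gamma}=\gamma Y+\frac{w_\star^\top\Sigma^{1/2}\xi}{\gamma},\qquad \tau=\frac{z-w_\perp^\top\Sigma^{1/2}\xi}{c\gamma}.$$

The two linear forms in $\xi$ are jointly Gaussian and uncorrelated, so $\tau$ is independent of $(S,Y)$. Given $Y$, the score $S$ has law $\mathcal N(\gamma Y,1)$. The risk is thus $\mathbb E\,r(\tau)$, where

$$r(s)=\tfrac12\big[\Phi(s-\gamma)+\Phi(-s-\gamma)\big].$$

The log-likelihood ratio of $U$ is $2\gamma S$, so $r(0)$ is the optimal risk. The function $r$ is even, and $|r''|\le\sup|\Phi''|=1/\sqrt{2\pi e}<1/4$. Hence $r(s)\le r(0)+s^2/8$ for every real $s$, and the excess risk is at most

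$$\frac{\mathbb E\tau^2}{8}=\frac{z^2+\|w_\perp\|_\Sigma^2}{8c^2\gamma^2}\le\frac{t^2}{2}.\qquad\square$$
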